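# The Time Needed to Beat Greedy in Ratio Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $f/g$ over the subsets of an $n$-element set, where $f$ is monotone submodular and $g$ is merely monotone. Qian *et al.* bounded the approximation ratio of the greedy algorithm GreedRatio, and proposed the anytime algorithm PORM for users who can afford more time. We ask how much more time is needed, and determine it up to lower-order terms in the exponent. The greedy guarantee is a sharp threshold: it is reached with $2n$ evaluations, while every smaller constant ratio $\alpha>1$ takes $\big(1+(\alpha-1)^{\alpha-1}/\alpha^\alpha\big)^{n+o(n)}$. With $T$ evaluations and no further assumption, the best ratio is $(1+o(1))\,n/(e\ln T)$ for superpolynomial and subexponential $T$, and it is $\Theta(n/\log n)$ in polynomial time. The upper bounds come from a deterministic algorithm that only compares function values. It extends approximate brute-force search from additive to submodular costs with no loss in the base of the exponential.

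## 1 Introduction

Many selection problems ask for the set with the least cost per unit of benefit. F-measure maximization is a standard example. Bai *et al.* [2016] studied the minimization of $f/g$ for monotone submodular $f$ and $g$. They introduced GreedRatio and also gave an $O(\sqrt n\log n)$-approximation.

Qian *et al.* [2017] dropped the submodularity of $g$. They showed that GreedRatio achieves the ratio
$$\rho_k=\frac{k}{1+(k-1)(1-\kappa)}\cdot\frac1\gamma, \tag{1}$$
where $k$ bounds the size of an optimal set, $\kappa$ bounds the curvature of $f$, and $\gamma$ is a lower bound on the submodularity ratio of $g$ at the empty set. They also proposed PORM, which compares solutions on $f$ and $g$ separately and can run for as long as the user wishes. PORM does better on examples and in experiments, but its general guarantee is again (1). Later work allowed non-submodular $f$ [Wang *et al.*, 2019], related ratios to differences [Perrault *et al.*, 2021], and improved the guarantees by splitting an instance into subproblems [Sonthalia *et al.*, 2023]. To our knowledge, it has not been asked how much time a guarantee better than (1) requires.

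We answer this question. Let
$$y(\alpha)=\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha},\qquad N_\alpha(n,k)=\sum_{j=0}^k\binom nj y(\alpha)^j,$$
and $\mathrm{brute}(\alpha)=1+y(\alpha)$, so that $N_\alpha(n,n)=\mathrm{brute}(\alpha)^n$. Our results are as follows.

- A new algorithm, CoverRatio, finds an $\alpha$-approximation for every monotone $g$ with $n^3N_\alpha(n,k)\,e^{O((n/\alpha)^{8/9})}$ comparisons, uniformly in $1\le\alpha\le n$ (**Theorems 1 and 2**).
- For every constant $\alpha$ with $1<\alpha<\rho_k$, the number of evaluations required is $N_\alpha(n,k)^{1+o(1)}$ (**Theorem 3** and **Corollary 1**). So below the threshold (1), the bounds on $\kappa$ and $\gamma$ do not change the exponent. For example, if $\kappa=1/2$ and $\gamma=1$, then ratio $2$ takes $2n$ evaluations, while ratio $1.99$ takes more than $1.25^n$ for large $n$.
- The best ratio achievable with $T$ evaluations is $(1+o(1))\,n/(e\ln T)$ when $\log n\ll\log T\ll n$, and $\Theta(n/\log n)$ in polynomial time (**Corollary 2**).
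- PORM can need $n^{n-2}$ iterations to improve on (1) at all (**Theorem 4**).

The closest earlier work is on approximate brute-force search. Esmer *et al.* [2022] proved that $\mathrm{brute}(\alpha)$ is the optimal base for approximating the smallest member of an upward-closed family given by a membership oracle. Esmer *et al.* [2023] extended this to additive weights by grouping elements of similar weight. Such a grouping is not available for a submodular cost, because the cost of an element depends on what else is chosen. Our main contribution is that the same base nevertheless holds for every monotone submodular cost, and that it can be attained from comparisons alone. Comparison oracles have recently been studied for linear objectives [Cohen-Addad *et al.*, 2025] and for symmetric submodular minimization [Fox and Woodruff, 2026].

## 2 Ratio Minimization and Covering Families

Let $V$ be a set of $n\ge2$ elements. All set functions are monotone and vanish at $\emptyset$. We write $f(v)$ for $f(\{v\})$, and $f(A\mid C)$ for $f(A\cup C)-f(C)$. A monotone $f$ is submodular if $f(A\mid C)$ does not increase as $C$ grows.

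**Definition 1** (The General Problem [Qian *et al.*, 2017])**.** *Given a monotone submodular $f$ and a monotone $g$ with $g(V)>0$, minimize $f(X)/g(X)$ over nonempty $X\subseteq V$. The ratio is $+\infty$ if $g(X)=0$.*

Let $OPT$ be the minimum, and let $X^*$ be a smallest set attaining it. An $\alpha$-approximation is a set of ratio at most $\alpha\cdot OPT$. Algorithms access $f$ and $g$ by evaluations, and a randomized algorithm must succeed with probability at least $1/2$.

**Definition 2** (Curvature and Submodularity Ratio [Conforti and Cornuéjols, 1984; Das and Kempe, 2011])**.** *The curvature of $f$ is*
$$\kappa_f=1-\min_{v:f(v)>0}f(v\mid V\setminus\{v\})/f(v).$$
*We write $\gamma_{\emptyset,k}(g)\ge\gamma$ if $\sum_{v\in S}g(v)\ge\gamma\, g(S)$ whenever $|S|\le k$. For $\kappa\in[0,1]$ and $\gamma\in(0,1]$, the class $\mathcal I(k,\kappa,\gamma)$ consists of the instances with $|X^*|\le k$, $\kappa_f\le\kappa$ and $\gamma_{\emptyset,k}(g)\ge\gamma$.*

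As in [Qian *et al.*, 2017], the submodularity ratio is taken only at the empty set, so $\gamma=1$ does not make $g$ submodular. The quantity $\rho_k$ is nondecreasing in $k$ and $\kappa$, so their Lemma 2 gives the following.

**Lemma 1** ([Qian *et al.*, 2017])**.** *On $\mathcal I(k,\kappa,\gamma)$, the best singleton is a $\rho_k$-approximation.*

Our algorithm builds the following object, which Esmer *et al.* [2023] defined for additive $f$ and $k=n$.

**Definition 3** (Covering Family)**.** *A family $\mathcal P\subseteq2^V$ is $(\alpha,k)$-covering for $f$ if every nonempty $X$ with $|X|\le k$ is contained in some $C\in\mathcal P$ with $f(C)\le\alpha f(X)$.*

Since $g(C)\ge g(X)$, such a family contains an $\alpha$-approximation whenever $|X^*|\le k$. For $k=n$ it approximates the entire Pareto front of $(f,-g)$, with no loss in $g$, for all monotone $g$ at once. It also contains an $\alpha$-approximate minimizer of $f$ over any upward-closed family of nonempty sets.

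We will use that $y(\alpha)=\max_{0\le p\le1}p(1-p)^{\alpha-1}$, attained at $p=1/\alpha$. In particular, $y$ is decreasing and $y(1)=1$.

**Lemma 2.** *(i) For $\alpha\ge1$, we have $e^{-1}\le\alpha\, y(\alpha)\le e^{-1+1/\alpha}\le1$.*

*(ii) If $1\le a\le\alpha\le(1+\varepsilon)a$ and $0<\varepsilon\le1$, then $y(a)\le\big(1+O(\varepsilon\ln(2/\varepsilon))\big)\,y(\alpha)$.*

*Proof.* Part (i) follows from $\alpha\,y(\alpha)=(1-1/\alpha)^{\alpha-1}$. For (ii), the derivative of $\ln y(t)$ is $\ln(1-1/t)$. Substituting $t=ar$ and using Bernoulli's inequality,
$$\ln\frac{y(a)}{y(\alpha)}=\int_1^{\alpha/a}-a\ln\Big(1-\frac1{ar}\Big)dr\le\int_1^{1+\varepsilon}-\ln\Big(1-\frac1r\Big)dr\le\varepsilon\Big(1+\ln\frac2\varepsilon\Big).\qquad\square$$

## 3 The CoverRatio Method

CoverRatio maintains a set $C$ of kept elements and a set $U$ of undecided ones. It examines the undecided elements greedily, starting with the *most* expensive. The subroutine $\mathrm{Scan}(C,U,m)$ returns $\min\{m,|U|\}$ elements $v_1,v_2,\dots$, where
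$$v_i\in\arg\max_{v\in U\setminus\{v_1,\dots,v_{i-1}\}}f\big(C\cup\{v_1,\dots,v_{i-1},v\}\big),$$
with ties broken by a fixed order. The algorithm then branches on which scanned elements to keep. Recomputing a greedy order after each decision is an idea from the graph container algorithm of Kleitman and Winston [1982].

Elements are kept or discarded in *groups* of $s$, and $b$ consecutive groups form a *block*. Within a block we use a covering family for cardinality. The next lemma is the construction of Esmer *et al.* [2022]. We include a proof because we need a bound that is uniform in $a$.

**Lemma 3.** *Let $a\ge1$ be real, and let $b\ge2$ and $j\ge1$ be integers with $aj<b$. In time $2^{O(b)}$ one can construct a family $\mathcal D_j$ of subsets of $[b]=\{1,\dots,b\}$, each of size at most $aj$, such that every $j$-subset of $[b]$ lies in a member and*
$$|\mathcal D_j|\le b^3\binom bj y(a)^j.$$

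*Proof.* Let $d=\lfloor aj\rfloor$, so $j\le d\le b-1$. A random $d$-subset contains a given $j$-subset with probability $q=\binom dj/\binom bj$. Hence some $d$-subset always covers at least a $q$ fraction of the $j$-subsets not yet covered. Since $\binom bj<e^{b-1}$, choosing such sets greedily covers all $j$-subsets within $\lceil(b-1)/q\rceil\le b/q$ steps.

Let $p=j/(d+1)$. Then $j$ is a mode of the binomial distribution with parameters $d$ and $p$, and $1-p\ge1/(d+1)$. Since $d+1-j>(a-1)j$,
$$\frac1{b^2}\le\frac{1-p}{d+1}\le\binom djp^j(1-p)^{d+1-j}\le\binom dj\big(p(1-p)^{a-1}\big)^j\le\binom djy(a)^j.$$
Thus $b/q\le b^3\binom bjy(a)^j$. $\square$

We also set $\mathcal D_0=\{\emptyset\}$. In Algorithm 1, "branch" means that all alternatives are explored. A *run* is one complete sequence of choices.

---

**Algorithm 1** CoverRatio

**Input:** a monotone submodular $f$, a monotone $g$, and a bound $k$ on $|X^*|$ ($k=n$ if none is known)

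**Parameters:** integers $s\ge1$ and $b\ge2$, a real $a\ge1$, and $h=b^2(b+1)$

**Output:** a subset of $V$

**Process:**

1. **Branch** over $u\in V$. Let $C=\emptyset$ and $U=\{v: f(v)\le f(u)\}$.
2. *(First phase.)* While $U\ne\emptyset$ and fewer than $h$ groups have been kept:
   - Let $G=\mathrm{Scan}(C,U,s)$, and remove $G$ from $U$.
   - **Branch**: either keep $G$ by adding it to $C$, or discard it.
3. *(Second phase.)* While $U\ne\emptyset$:
   - Let $B=\mathrm{Scan}(C,U,sb)$, and remove $B$ from $U$.
   - Cut $B$ into consecutive groups $G_1,\dots,G_b$ of size $s$. The last groups may be short or empty.
   - **Branch**: either add all of $B$ to $C$, or choose an integer $0\le j<b/a$ and $D\in\mathcal D_j$, and add $\bigcup_{i\in D}G_i$ to $C$. The values of $j$ chosen during a run must sum to at most $k$.
4. The final $C$ is the *candidate* of the run. Return a nonempty candidate of least ratio $f(C)/g(C)$.

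---

The candidates depend only on comparisons between values of $f$. The function $g$ enters only in step 4, through comparisons of ratios. PORM makes both kinds of comparison too.

## 4 Approximation Guarantee of CoverRatio

**Theorem 1.** *For every monotone submodular $f$, the candidates of CoverRatio form an $(\alpha,k)$-covering family with*
$$\alpha=s-1+sa\,(1+2/b).$$

The proof follows one run, guided by the set $X$ to be covered, and separates two kinds of block. If the first and last marginal costs in a block are close, then the marginal cost of every subset of the block is nearly proportional to its size, and Lemma 3 applies. Otherwise we keep the whole block, which reduces the largest remaining marginal cost by a fixed factor. The costs of these blocks therefore form a geometric series. The first phase ensures that its leading term is small.

Let $\tau(C,U)=\max_{v\in U}f(v\mid C)$, with $\tau(C,\emptyset)=0$. By submodularity, $\tau$ never increases during a run.

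**Lemma 4.** *Let $v_1,\dots,v_m$ be the output of a scan from $(C,U)$, where $m\ge1$, and let $B=\{v_1,\dots,v_m\}$. Put $\mu_i=f(v_i\mid C\cup\{v_1,\dots,v_{i-1}\})$, $t=\mu_1$ and $\ell=\mu_m$. Then*

1. *$\tau(C,U)=t=\mu_1\ge\dots\ge\mu_m=\ell$;*
2. *$\ell|A|\le f(A\mid C)\le t|A|$ for every $A\subseteq B$;*
3. *$\tau(C\cup B,U\setminus B)\le\ell$.*

*Proof.* For $v\in U\setminus\{v_1,\dots,v_i\}$, submodularity and the choice of $v_i$ give
$$f(v\mid C\cup\{v_1,\dots,v_i\})\le f(v\mid C\cup\{v_1,\dots,v_{i-1}\})\le\mu_i.$$
This proves items 1 and 3. For item 2, add the elements of $A$ to $C$ in scan order. By submodularity, the increase due to $v_i$ lies between $\mu_i\ge\ell$ and $f(v_i\mid C)\le t$. $\square$

**Proof of Theorem 1.** Fix a nonempty $X$ with $|X|\le k$, and let $F=f(X)$. In step 1 choose $u\in\arg\max_{v\in X}f(v)$. Initially, then, $X\subseteq U$ and $\tau\le f(u)\le F$. The run described below never discards an element of $X$, so its candidate contains $X$.

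When a set $B$ is scanned from the current $C$, call $f(X\cap B\mid C)$ its *credit*. The set $C$ contains all elements of $X$ scanned earlier. By submodularity, the credit is at most the marginal cost of $X\cap B$ with respect to those elements alone. These marginal costs telescope, so
$$\text{the credits of all scans sum to at most }F. \tag{2}$$

**[First phase]** Keep a group exactly when it meets $X$. Let $t_i$ and $\ell_i$ be the first and last marginal costs of the $i$-th kept group. By Lemma 4, its credit is at least $\ell_i$, and
$$F\ge t_1\ge\ell_1\ge t_2\ge\ell_2\ge\cdots.$$
Keeping this group increases $f(C)$ by at most $(s-1)t_i+\ell_i$. Since $\sum_it_i\le F+\sum_i\ell_i$, the phase costs at most
$$(s-1)F+s\sum_i\ell_i\le(s-1)F+s\cdot(\text{total credit of the first phase}). \tag{3}$$
If the phase ends with $U\ne\emptyset$, then $h$ groups have been kept. By (2) and Lemma 4, at that moment $\tau\le\ell_h\le F/h$.

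In the second phase, call a block *flat* if its first and last marginal costs satisfy $t\le(1+1/b)\ell$, and *steep* otherwise.

**[Flat blocks]** Suppose that $j$ groups of a flat block meet $X$. If $aj\ge b$, keep the whole block. Otherwise choose a member of $\mathcal D_j$ that contains the indices of these groups. The chosen values of $j$ sum to at most $|X|\le k$, so these choices are allowed. In both cases at most $aj$ groups are kept. By item 2 of Lemma 4, the increase of $f(C)$ is at most
$$saj\,t\le sa(1+1/b)\,j\ell\le sa(1+1/b)\,f(X\cap B\mid C). \tag{4}$$

**[Steep blocks]** Keep a steep block entirely. This costs at most $sbt$ and, by Lemma 4, lowers $\tau$ from $t$ to less than $t/(1+1/b)$. Since $\tau\le F/h$ at the start of the phase, all steep blocks together cost at most
$$sb\cdot\frac Fh\sum_{i\ge0}(1+1/b)^{-i}=\frac{sb(b+1)}{h}F=\frac sbF. \tag{5}$$

Adding (3), (4) and (5) and using (2), the candidate satisfies
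$$f(C)\le(s-1)F+sa(1+1/b)F+\frac sbF\le\big(s-1+sa(1+2/b)\big)F.\qquad\square$$

The algorithm never tests whether a block is flat. It explores both treatments, which is why comparisons suffice.

## 5 Running Time of CoverRatio

Throughout this section, $L=n/\alpha$ and the constants in $O(\cdot)$ are absolute.

**Theorem 2.** *Let $1\le\alpha\le n$ and $1\le k\le n$. With suitable parameters, the candidates of CoverRatio form an $(\alpha,k)$-covering family, and there are at most*
$$n\,N_\alpha(n,k)\,e^{O(L^{8/9})}$$
*runs. Hence, for every monotone $g$ with $|X^*|\le k$, it finds an $\alpha$-approximation with at most $n^3N_\alpha(n,k)\,e^{O(L^{8/9})}$ comparisons. Its running time obeys the same bound up to a polynomial factor.*

We count the runs with a generating function. We then take $s=1$ when $\alpha$ is small, and use larger groups when $\alpha$ is large, so that the overhead depends on $L$ rather than on $n$.

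**Lemma 5.** *Suppose that $s\le\alpha$ and $y(a)\le(1+\delta)\,s\,y(\alpha)$, where $\delta\ge0$. Let $r=\lceil n/(sb)\rceil$. The number of runs is at most*
$$n\,N_\alpha(n,k)\cdot(\lceil n/s\rceil+1)^h\,b^{3r}\,e^{(1+\delta)b+\delta L}.$$

*Proof.* Step 1 has $n$ alternatives. The first phase scans at most $\lceil n/s\rceil$ groups, and is determined by the positions of the at most $h$ kept ones. So it has at most $(\lceil n/s\rceil+1)^h$ outcomes.

Write $y=y(\alpha)$, and let $\preceq$ denote coefficientwise comparison of polynomials. Give weight $0$ to the alternative of keeping a whole block, and weight $j$ to a member of $\mathcal D_j$. By Lemma 3, the generating polynomial of the alternatives for one block satisfies
$$P(x)=2+\sum_{1\le j<b/a}|\mathcal D_j|x^j\preceq b^3\big(1+y(a)x\big)^b\preceq b^3\big((1+yx)(1+\delta yx)\big)^{sb}.$$
There are at most $r$ blocks. So the number of outcomes of the second phase is at most the sum of the coefficients of $P(x)^r$ up to degree $k$. Since $sbr\le n+sb$,
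$$P(x)^r\preceq b^{3r}(1+yx)^n\cdot(1+yx)^{sb}(1+\delta yx)^{n+sb}.$$
That sum is therefore at most $b^{3r}N_\alpha(n,k)(1+y)^{sb}(1+\delta y)^{n+sb}$. The lemma follows because $y\le1/\alpha$ gives $sy\le1$ and $ny\le L$. $\square$

**Proof of Theorem 2.** Set
$$A=\lceil L^{1/8}\rceil+5,\qquad b=A^2,\qquad s=\lceil\alpha/A\rceil,\qquad a=\max\Big\{1,\ \frac{\alpha-s+1}{s(1+2/b)}\Big\}.$$
Then $s\le\alpha$. We check that the candidates are $(\alpha,k)$-covering, and that Lemma 5 applies with $\delta=O(1/A)$.

**[Case $s=1$]** If $\alpha\ge1+2/b$, Theorem 1 gives the factor $\alpha$. Otherwise $a=1$, so $\mathcal D_j$ consists of all $j$-subsets, and every nonempty $X$ with $|X|\le k$ is itself a candidate. In both situations $a\le\alpha\le(1+2/b)a$. Lemma 2(ii) gives $y(a)\le(1+O(1/A))\,y(\alpha)$.

**[Case $s\ge2$]** Now $\alpha>A$ and $s<2\alpha/A$. Since $A\ge6$,
$$\frac{\alpha-s+1}{s(1+2/b)}\ge\frac\alpha s\cdot\frac{1-2/A}{1+2/b}>\frac A4>1.$$
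So $a$ equals the left-hand side, and Theorem 1 gives the factor $\alpha$. By Lemma 2(i),
$$\frac{y(a)}{s\,y(\alpha)}\le e^{1/a}\frac{\alpha}{sa}\le e^{4/A}\,\frac{1+2/b}{1-2/A}=1+O(1/A).$$

In both cases $n/s\le AL$, $r\le L/A+1$ and $h=O(A^6)$. The logarithm of the factor multiplying $nN_\alpha(n,k)$ in Lemma 5 is thus
$$O\Big(A^6\ln(AL)+\Big(\frac LA+1\Big)\ln A+A^2+\frac LA\Big)=O\big(L^{7/8}\ln(2L)\big)=O(L^{8/9}).$$
A run scans each element at most once, so it makes $O(n^2)$ comparisons. The families $\mathcal D_j$ are built once, in time $2^{O(b)}=e^{O(L^{1/4})}$. $\square$

**An anytime version.** Run CoverRatio with $k=n$ for the targets $n/1,n/2,\dots,n/n$ in turn, and retain the best set found. A ratio $\alpha\in[1,n]$ is reached by call number $i=\lceil L\rceil$, since $n/i\le\alpha\le(1+1/L)\,n/i$. By Lemma 2, $\mathrm{brute}(n/i)^n\le\mathrm{brute}(\alpha)^n(2L)^{O(1)}$. The first $i$ calls together therefore obey the bound of Theorem 2 for $k=n$, simultaneously for all $\alpha$.

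**The role of submodularity.** The bound on the size of the family fails for maxima of additive functions. Partition $V$ into triples $W_1,\dots,W_{n/3}$, and let $f(S)=\max_i|S\cap W_i|$. For $\alpha<2$, a set with one element from each triple can be covered only by itself. An $(\alpha,n)$-covering family thus needs $3^{n/3}>1.44^n$ members, whereas $\mathrm{brute}(1.5)<1.39$.

## 6 Optimality of CoverRatio

We now show that the bound of Theorem 2 is essentially necessary as soon as $\alpha$ falls below the greedy guarantee.

**Theorem 3.** *Let $\kappa\in[0,1)$, $\gamma\in(0,1]$, $1\le j\le k\le n$ and $1<\alpha<\rho_j$. Suppose that a randomized algorithm finds an $\alpha$-approximation on every instance of $\mathcal I(k,\kappa,\gamma)$ with at most $T$ evaluations of $g$. Then, even if it knows $f$,*
$$T+1\ge\frac12\,e^{-\kappa/(1-\kappa)}\binom njy(\alpha)^j.$$

The proof hides a random set, as is usual for oracle lower bounds [Svitkina and Fleischer, 2011]. For $\kappa=0$, the counting is that of Esmer *et al.* [2022]. To reach the exact threshold $\rho_j$, we use a cost function for which the curvature inequality of Iyer *et al.* [2013] is tight.

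*Proof.* Let $f(S)=\kappa+(1-\kappa)|S|$ for $S\ne\emptyset$. This function is monotone and submodular, with curvature $\kappa$. Let $f_j$ be its value on $j$-sets, so that $\rho_j=j/(\gamma f_j)$. Choose $\beta\in(\alpha,\rho_j]$ so close to $\alpha$ that no value of $f$ lies strictly between $\alpha f_j$ and $\beta f_j$. For a $j$-set $R$, define
$$g_R(S)=\begin{cases}\max\{f(S),\beta f_j\}&\text{if }R\subseteq S,\\ f(S)&\text{otherwise.}\end{cases}$$

The function $g_R$ is monotone, and $R$ is the unique optimal set, with $OPT=1/\beta$. Every $S$ satisfies $\sum_{v\in S}g_R(v)\ge|S|\ge f(S)$. If $R\subseteq S$, then also $|S|\ge j\ge\gamma\beta f_j$. Hence $\gamma_{\emptyset,k}(g_R)\ge\gamma$, and the instance lies in $\mathcal I(k,\kappa,\gamma)$.

Say that $S$ *reveals* $R$ if $R\subseteq S$ and $f(S)\le\alpha f_j$. If $S$ does not reveal $R$, then $g_R(S)=f(S)$ by the choice of $\beta$. In that case $S$ is not an $\alpha$-approximation, since $\alpha\cdot OPT<1$.

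A set $S$ that reveals some $R$ satisfies $|S|-j\le(\alpha-1)\big(j+\frac\kappa{1-\kappa}\big)$. Binomial probabilities are at most $1$, so with $p=1/\alpha$ the number of sets revealed by $S$ is
$$\binom{|S|}j\le p^{-j}(1-p)^{-(|S|-j)}\le y(\alpha)^{-j}e^{\kappa/(1-\kappa)}.$$
Here we used $(1-p)^{\alpha-1}\ge1/e$.

Fix the random bits of the algorithm, and answer its first $T$ evaluations as if $g=f$. This yields at most $T+1$ sets, counting the output. If none of them reveals $R$, the algorithm behaves identically on $g_R$ and fails. For uniformly random $R$, its success probability is therefore at most
$$(T+1)\,y(\alpha)^{-j}e^{\kappa/(1-\kappa)}\Big/\binom nj.$$
This quantity must be at least $1/2$. $\square$

**Corollary 1.** *Fix $\alpha>1$, $\kappa\in[0,1]$ and $\gamma\in(0,1]$, and let $k=k(n)\in[n]$. Let $Q$ be the least number of evaluations with which an $\alpha$-approximation can be found on $\mathcal I(k,\kappa,\gamma)$. As $n\to\infty$,*
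$$Q\le2n\quad\text{if }\alpha\ge\rho_k,\qquad\qquad Q=N_\alpha(n,k)^{1+o(1)}\quad\text{if }\alpha<\rho_k.$$
*In particular, $Q=\mathrm{brute}(\alpha)^{n+o(n)}$ if $k=n$ and $\alpha\gamma(1-\kappa)<1$.*

*Proof.* The first case is Lemma 1. Assume $\alpha<\rho_k$, and write $y=y(\alpha)$ and $N=N_\alpha(n,k)$. With $i=\min\{k,\lfloor n^{9/10}\rfloor\}$,
$$\ln N\ge i\ln(ny/i)=\Omega(i\ln n). \tag{6}$$

If $k>n^{9/10}$, Theorem 2 and (6) give $Q\le N^{1+o(1)}$. Otherwise, enumerate the sets of size at most $k$. There are at most $Ny^{-k}$ of them, which is $N^{1+o(1)}$ by (6).

For the lower bound, let $k_0\le k$ be the least positive integer with $\alpha<\rho_{k_0}$. It does not depend on $n$. If $\kappa=1$, replace $\kappa$ by a smaller constant for which $\alpha<\rho_{k_0}$ still holds; this only shrinks the class. For large $n$, the terms $\binom njy^j$ increase up to $j=k_0$. So the largest term of $N$ has an index $j\in[k_0,k]$, and it is at least $N/(k+1)$. Theorem 3 applies to this $j$, and (6) gives $Q\ge N^{1-o(1)}$. $\square$

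**Corollary 2.** *Let $\alpha^*(n,T)$ be the infimum of the ratios achievable for the general problem with $T$ evaluations. If $\ln T/\ln n\to\infty$ and $\ln T=o(n)$, then*
$$\alpha^*(n,T)=(1+o(1))\,\frac{n}{e\ln T}.$$
*For every constant $c>3$, we have $\alpha^*(n,n^c)=\Theta(n/\log n)$, and the upper bound is attained in polynomial time.*

*Proof.* Take $\alpha=\lambda n/(e\ln T)$ for a constant $\lambda>0$. In both regimes $\alpha\to\infty$ and $n/\alpha=\Theta(\ln T)$. Lemma 2(i) then gives $\mathrm{brute}(\alpha)^n=T^{1/\lambda+o(1)}$. By Theorem 2, $n^3T^{1/\lambda+o(1)}$ evaluations suffice for the ratio $\alpha$.

Conversely, apply Theorem 3 with $k=n$, $\kappa=0$ and $\gamma<1/\alpha$, so that every $j\ge1$ is allowed. The best $j$ shows that $T^{1/\lambda-o(1)}/(2n)-1$ evaluations are necessary.

If $n=T^{o(1)}$, every $\lambda>1$ is therefore achievable with $T$ evaluations, and no $\lambda<1$ is. If $T=n^c$, every $\lambda>c/(c-3)$ is achievable, and no $\lambda<c/(c+1)$ is. $\square$

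Finally, we compare with PORM [Qian *et al.*, 2017]. It starts from a uniformly random set and keeps an archive of sets that are mutually incomparable with respect to $(f,-g)$. Each iteration picks a member uniformly and flips the membership of each element with probability $1/n$. The new set enters unless it is strictly dominated, and it evicts the members that it weakly dominates. A pruning rule then retains between one and three members of that size.

**Theorem 4.** *Let $\kappa\in[0,1)$, $\gamma\in(0,1]$ and $1\le\alpha<\rho_n$. There is an instance in $\mathcal I(n,\kappa,\gamma)$ on which, with probability $1-O(1/n)$, PORM finds no $\alpha$-approximation within $n^{n-2}$ iterations.*

The instance is a ratio version of the classical trap function [Droste *et al.*, 2002].

*Proof.* Take $f$ as in Theorem 3. Let $g(S)=1$ for $\emptyset\ne S\ne V$, and let $g(V)=n/\gamma$. The instance lies in $\mathcal I(n,\kappa,\gamma)$. The set $V$ has ratio $1/\rho_n$ and every other set has ratio at least $1$, so $V$ is the only $\alpha$-approximation.

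With probability $1-e^{-\Omega(n)}$, the initial set has between $1$ and $2n/3$ elements. Assume this. Any two nonempty proper subsets are comparable, and the smaller one is preferred. So until $V$ is generated, the archive consists of one nonempty set, whose size never increases, and possibly $\emptyset$. Each iteration then generates $V$ with probability at most $n^{-n/3}$.

While the nonempty member has at least two elements, it shrinks with probability at least $1/(2en)$ per iteration. Hence, except with probability
$$n^4\cdot n^{-n/3}+n\Big(1-\frac1{2en}\Big)^{n^3}=e^{-\Omega(n)},$$
it is a singleton after $n^4$ iterations and $V$ has not been generated. From then on, an iteration generates $V$ with probability at most $n^{-(n-1)}$. A union bound over $n^{n-2}$ iterations completes the proof. $\square$

## 7 Conclusion

We determined how the achievable ratio depends on time when $f$ is monotone submodular and $g$ is monotone. The guarantee of GreedRatio marks the point where the number of evaluations jumps from linear to that of approximate brute-force search. CoverRatio matches the latter using only comparisons, because every monotone submodular function has covering families essentially as small as those of the cardinality function. These are worst-case asymptotic results. The constants hidden in the factor $e^{O((n/\alpha)^{8/9})}$ are large, and we do not know whether this factor can be replaced by a polynomial.

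## References

[Bai *et al.*, 2016] W. Bai, R. Iyer, K. Wei, and J. Bilmes. Algorithms for optimizing the ratio of submodular functions. In *ICML'16*, pages 2751–2759, 2016.

[Cohen-Addad *et al.*, 2025] V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, and D. P. Woodruff. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

[Conforti and Cornuéjols, 1984] M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado-Edmonds theorem. *Discrete Applied Mathematics*, 7(3):251–274, 1984.

[Das and Kempe, 2011] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML'11*, pages 1057–1064, 2011.

[Droste *et al.*, 2002] S. Droste, T. Jansen, and I. Wegener. On the analysis of the (1+1) evolutionary algorithm. *Theoretical Computer Science*, 276:51–81, 2002.

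[Esmer *et al.*, 2022] B. C. Esmer, A. Kulik, D. Marx, D. Neuen, and R. Sharma. Faster exponential-time approximation algorithms using approximate monotone local search. In *ESA'22*, 2022. arXiv:2206.13481.

[Esmer *et al.*, 2023] B. C. Esmer, A. Kulik, D. Marx, D. Neuen, and R. Sharma. Approximate monotone local search for weighted problems. In *IPEC'23*, 2023. arXiv:2308.15306.

[Fox and Woodruff, 2026] J. Fox and D. P. Woodruff. Symmetric submodular minimization from comparisons. arXiv:2610.10518, 2026.

[Iyer *et al.*, 2013] R. Iyer, S. Jegelka, and J. Bilmes. Curvature and optimal algorithms for learning and minimizing submodular functions. In *NIPS'13*, pages 2742–2750, 2013.

[Kleitman and Winston, 1982] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41(2):167–172, 1982.

[Perrault *et al.*, 2021] P. Perrault, J. Healey, Z. Wen, and M. Valko. On the approximation relationship between optimizing ratio of submodular (RS) and difference of submodular (DS) functions. arXiv:2101.01631, 2021.

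[Qian *et al.*, 2017] C. Qian, J.-C. Shi, Y. Yu, K. Tang, and Z.-H. Zhou. Optimizing ratio of monotone set functions. In *IJCAI'17*, pages 2606–2612, 2017.

[Sonthalia *et al.*, 2023] R. Sonthalia, A. Seigal, and G. Montúfar. Supermodular rank: Set function decomposition and optimization. arXiv:2305.14632, 2023.

[Svitkina and Fleischer, 2011] Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6):1715–1737, 2011.

[Wang *et al.*, 2019] Y.-J. Wang, D.-C. Xu, Y.-J. Jiang, and D.-M. Zhang. Minimizing ratio of monotone non-submodular functions. *Journal of the Operations Research Society of China*, 7:449–459, 2019.
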